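# Spike Energy and the Limits of Resilience to Heterogeneous Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression onto $f(x)+g(y)$, where $f$ is one of $2^d$ functions, $g$ lies in a class $\mathcal G$, and the joint law of $(x,y)$ shifts far more than the marginal of $y$. If $m$ is the sample size divided by the joint density ratio, an oracle that knows $g$ has test risk of order $d/m$. We determine when a learner can match it. For every learnable, convex, symmetric $\mathcal G$, in the limit of strong joint shift, this is possible if and only if a combinatorial quantity, the *spike energy* of $\mathcal G$, is $O(d)$. For all learnable classes defined by a symmetric constraint on increments, we also find the limiting minimax risk up to universal constants. For example, when $p>2$ and $d$ is fixed, the risk is of order $(m\log m)^{-2/p}$ for bounded $p$-variation. It is $1/m$ for the Hölder ball with the same order of fat-shattering dimension. The lower bounds apply to all estimators and hold once the joint density ratio is logarithmic in $m$.

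## 1 Introduction

When the test density is at most $\nu$ times the training density, $n$ training samples are worth about $m=n/\nu$ test samples. Simchowitz, Ajay, Agrawal and Krishnamurthy (2023) showed that additive models can do better. They fit $f(x)+g(y)$ over $\mathcal F\times\mathcal G$ when the marginal of $y$ shifts by only $\nu_y\ll\nu$. Under a closure assumption on $\mathcal G$, called conditional completeness, they bound the test risk of empirical risk minimization (ERM) by
$$\widetilde O\Big(\nu\big(\mathrm{rate}_n(\mathcal F)+\mathrm{rate}_{n,\star}(\mathcal G)^2+\tfrac1n\big)+\nu_y\,\mathrm{rate}_n(\mathcal G)\Big).\tag{1.1}$$
Here $\mathrm{rate}_n$ is the usual rate of ERM, and $\mathrm{rate}_{n,\star}$ is an unlocalized Dudley integral in $\ell_\infty$.

The best conceivable improvement would drop the closure assumption and delete the cross term, so that $\nu$ never multiplies the complexity of $\mathcal G$. Whether this is possible depends on $\mathcal G$ in a way that in-distribution complexity does not predict.

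**Example 1.1.** Fix $p>2$, and let $|\mathcal F|=2$. Consider two classes of functions $[0,1]\to[-1,1]$: those with $|g(s)-g(t)|\le|s-t|^{1/p}$, and those with $\sum_j|g(t_j)-g(t_{j-1})|^p\le1$ along every partition. Both are convex and have fat-shattering dimension of order $\epsilon^{-p}$. Yet as $\nu\to\infty$ with $m$ fixed, their minimax test risks are of order $1/m$ and $(m\log m)^{-2/p}$, respectively.

**Contributions.** We identify the quantity responsible. The spike energy $\tau_m(\mathcal G)$ is the largest total squared height of $m$ spikes, each of which can be moved independently among arbitrarily many locations.

- Theorem 1 shows that, for each learnable convex symmetric class, the cross term can be deleted in this limit exactly when $\tau_m(\mathcal G)=O(\log|\mathcal F|)$.
- Theorem 2 gives the minimax risk with no logarithmic slack for variation classes. These include step functions, total variation balls and $p$-variation balls.

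**Proof Techniques.** The lower bound hides the spikes of $g$ on atoms of the training law. We add decoy atoms whose masses make the spiked observations look like the informative ones. The general upper bound compares candidates on small subsamples where no plausible $g$ can hide much energy. A hypergraph argument shows that test-like points form such a subsample. The sharp upper bound weights the square loss by coefficients of a Chebyshev polynomial.

**Related Work.** The closest work is Simchowitz et al. (2023), whose model we adopt. Ma, Pathak and Wainwright (2023) obtain minimax rates for kernel regression under a single density ratio. Van de Geer and Muro (2015) and Wahl (2014) give sufficient conditions for oracle estimation of one additive component without shift. Section 3.3 discusses recent semiparametric lower bounds.

Several tools are borrowed. Logarithmic gains in effective sample size are familiar from support size estimation (Valiant and Valiant, 2011), and we adapt the moment matching and Chebyshev methods of Wu and Yang (2019). Blais, Ferreira Pinto and Harms (2021) transferred support size lower bounds to the testing of function classes. Spike energy is a multi-block, scale-sensitive relative of the star number of Hanneke and Yang (2015). The hypergraph argument is that of Erdős (1964). Selection by pairwise tests follows Birgé (2006), and the min–max rule on disagreement regions is due to Amortila, Cao and Krishnamurthy (2024).

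## 2 Theoretical Setup

We observe $n$ independent samples of
$$z=f_\star(x)+g_\star(y)+\xi,\qquad (x,y)\sim P,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }(x,y),$$
with $f_\star\in\mathcal F$ and $g_\star\in\mathcal G$. Both classes take values in $[-1,1]$, and $0\in\mathcal G$. Under a test law $Q$, a predictor $h(x,y)$ has risk $\mathcal R_{\rm test}(h)=\mathbb E_Q(h-f_\star-g_\star)^2$.

We call $\mathcal G$ *learnable* if its worst-case Gaussian complexity vanishes:
$$\mathscr G_n:=\sup_{y_1,\dots,y_n}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\xi_ig(y_i)\longrightarrow0.$$

**Distribution Shift.** Fix integers $1\le d\le m$ and a real $\nu_y\ge1$.

**Definition 2.1 (Minimax risk).** For an integer $\nu\ge1$ and $n=m\nu$, let
$$\mathfrak M_\nu=\sup_{\mathcal X,\ |\mathcal F|\le2^d}\ \inf_{\hat h}\ \sup_{f_\star,g_\star,P,Q}\mathbb E\,\mathcal R_{\rm test}(\hat h),$$
where $Q\le\nu P$ and the $y$-marginals satisfy $Q_y\le\nu_yP_y$. The estimator knows the classes and the parameters, but not $P$ or $Q$. It need not be additive.

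An upper bound on $\mathfrak M_\infty$ means a bound on $\limsup_{\nu\to\infty}\mathfrak M_\nu$, and a lower bound means a bound on the $\liminf$. In this limit the last term of (1.1) vanishes, which isolates the cost of the joint shift.

**Spike Energy.**

**Definition 2.2.** A vector $b\in(0,\infty)^k$ is an *$r$-fold spike pattern* of a class $\mathcal U$ if the following holds for every $N$ and $\eta>0$. There are disjoint $N$-point sets $Y_1,\dots,Y_k$, called blocks, such that for all $S_j\subset Y_j$ with $|S_j|\le r$ and all signs $s_j$, some $u\in\mathcal U$ satisfies
$$|u(y)-s_jb_j\mathbf 1\{y\in S_j\}|\le\eta\qquad\text{for all }j\text{ and }y\in Y_j.$$
The *spike energy* $\tau_m(\mathcal U)$ is the supremum of $\|b\|_2^2$ over 1-fold patterns with $k\le m$. It is zero if there are none.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants. We take suprema and selections over $\mathcal G$ to be measurable, as is automatic for countable classes.

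## 3 Results

### 3.1 When the Oracle Rate Is Attainable

**Theorem 1.** *Let $\mathcal G$ be learnable and convex, with $\mathcal G=-\mathcal G$. Write $\tau_m=\tau_m(\mathcal G)$ and $r=\lceil\log(e+\tau_m/d)\rceil$. Then*
$$\frac1m\Big(d+\frac{\tau_m}{r^2}\Big)\ \lesssim\ \mathfrak M_\infty\ \lesssim\ \frac{d+\tau_m}{m}.$$
*The lower bound holds for $\mathfrak M_\nu$ whenever $\nu\ge r$, even if $\nu_y=1$.*

The factor $r$ depends only on $\tau_m/d$, so the threshold is sharp up to constants:
$$\mathfrak M_\infty=O(d/m)\quad\Longleftrightarrow\quad\tau_m=O(d).$$
In particular, $\mathcal G$ admits the oracle rate for all $m$ and $d$, with one constant, if and only if $\sup_m\tau_m<\infty$. The next lemma gives two sufficient conditions.

**Lemma 3.1.** *(a) If $\mathcal G$ is totally bounded in the supremum norm, then $\tau_m(\mathcal G)=0$. (b) If $J=\sup_\mu\int_0^2\sqrt{\log\mathscr N(\mathcal G,L_2(\mu),\epsilon)}\,d\epsilon$, where $\mathscr N$ is the covering number, then $\tau_m(\operatorname{conv}\mathcal G)\lesssim J^2$.*

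Part (a) covers Hölder balls of any smoothness on any cube. For $\ell_\infty$ entropy $\epsilon^{-p}$ with $p>2$, the cross term in (1.1) is $n^{1-2/p}/m$, which diverges in our limit. The true cost is zero.

### 3.2 Exact Rates for Variation Classes

Let $\mathcal E$ be a nonempty set of finitely supported sequences with entries in $[-2,2]$. Assume that it is closed under permuting entries, changing their signs and shrinking their absolute values. Define
$$\mathcal G_{\mathcal E}=\big\{g:[0,1]\to[-1,1]\ :\ (g(t_j)-g(t_{j-1}))_j\in\mathcal E\text{ for all }t_0<\dots<t_l\big\},\qquad \omega_K=\sup_{e\in\mathcal E}\sum_{j\le K}e_j^2.$$
Convexity is not required.

**Theorem 2.** *If $\mathcal G_{\mathcal E}$ is learnable, then*
$$\mathfrak M_\infty\asymp\frac dm+\frac{\omega_{mr}}{mr},\qquad r=\Big\lceil\log\Big(e+\frac{\omega_m}{d}\Big)\Big\rceil.$$
*The lower bound holds for $\mathfrak M_\nu$ whenever $\nu\ge r$, even if $\nu_y=1$.*

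Thus the cross term is evaluated at the enlarged sample size $mr$. We have $\omega_K\asymp\min(K,k)$ for $k$ jumps or total variation $k$, and $\omega_K=K^{1-2/p}$ for $p$-variation. The two theorems give the following rates.

| Class $\mathcal G$ | Order of $\mathfrak M_\infty$ |
|---|---|
| Hölder ball, any smoothness and dimension | $d/m$ |
| Step functions with $k\ge d$ jumps, or total variation at most $k$ | $\min\Big\{1,\dfrac{k}{m\log(ek/d)}\Big\}$ |
| $p$-variation at most 1, $p>2$ | $\dfrac dm+\Big(m\log\big(e+m^{1-2/p}/d\big)\Big)^{-2/p}$ |

The logarithmic gain is not available for every class.

**Proposition 3.2.** *For every $k$ there is a learnable convex symmetric class with $\sup_m\tau_m\lesssim k$ and $\mathfrak M_\nu\gtrsim k/m$ for all $m\ge k$ and all $\nu$.*

By contrast, for $m\ge k$ and $d=1$, the total variation ball has $\tau_m\ge k/4$ and risk of order $k/(m\log(ek))$. So the upper bound in Theorem 1 is attained, and at least one logarithm in its lower bound is necessary.

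### 3.3 Comparison with Orthogonal ML

In orthogonal learning, the nuisance rate enters at second order (Foster and Syrgkanis, 2023). Gu, Yin, Cai and Fan (2026) and Hu and Simchi-Levi (2026) determine the sharp remainders for the partially linear model. They take the worst class with given complexity budgets and assume that $\mathbb E\operatorname{Var}(x\mid y)$ is bounded below.

Our results concern each class separately, and our designs let the residual variance of $f(x)$ vanish as $\nu$ grows. This changes the answer. For step functions, a second-order cross term would be $\nu(k\log n/n)^2\to0$. By Theorem 2, no estimator achieves this when $d\ll k\le m$. This does not contradict (1.1), because we do not impose conditional completeness.

## 4 Analysis Overview

Both theorems rest on one lower bound, proved in Appendix A.

**Proposition 4.1.** *We always have $\mathfrak M_\nu\gtrsim d/m$. If $b$ is an $r$-fold spike pattern of $\mathcal G$ of length at most $m$, and $\nu\ge r\ge\log(e+\|b\|_2^2/d)$, then $\mathfrak M_\nu\gtrsim\|b\|_2^2/m$. Both bounds hold with $Q_y=P_y$.*

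The two upper bounds are proved in Appendix B. Neither uses convexity, and both estimators return an element of $\mathcal F+\mathcal G$.

**Proposition 4.2.** *If $\mathcal G$ is learnable, then $\mathfrak M_\infty\lesssim(d+\tau_m(\mathcal G-\mathcal G))/m$.*

For a class on the real line, let $v_K$ be the supremum of $\sum_{j\le K}(g(t_j)-g(s_j))^2$ over $g\in\mathcal G$ and $s_1\le t_1\le s_2\le\dots\le t_K$.

**Proposition 4.3.** *If $\mathcal G$ is a learnable class on the line and $r$ is odd, then*
$$\mathfrak M_\infty\lesssim\frac{v_{mr}}{mr}+\frac{800^r\,d}{m}.$$

**Proof of Theorem 1.** We have $\mathcal G-\mathcal G=2\mathcal G$, so Proposition 4.2 gives the upper bound. If $b$ is a 1-fold pattern, averaging $r$ of its witnessing functions shows that $b/r$ is an $r$-fold pattern. Proposition 4.1 gives the lower bound. ∎

**Proof of Theorem 2.** For the upper bound, note that $v_K\le\omega_K$. Apply Proposition 4.3 with the largest odd integer $r'\le\max(1,r/14)$. Then $\omega_{mr'}/r'\lesssim\omega_{mr}/r$, and
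$$800^{r'}d\lesssim e^{r/2}d\lesssim d\sqrt{e+\omega_m/d}\lesssim d+\omega_m/r.$$

For the lower bound, take a nonnegative, nonincreasing sequence $e\in\mathcal E$. Set $b_j=e_{2rj}/2$ for $j\le m$, discarding zeros. Consider a function with at most $r$ point spikes of height $\pm b_j$ for each $j$, and zero elsewhere.

Along any partition, charge each nonzero increment to an endpoint where $|g|$ is larger. The spikes of index $j$ receive at most $2r$ increments, each of size at most $e_{2rj}$. The increments are therefore dominated by a permutation of $e$, so $b$ is an $r$-fold pattern of $\mathcal G_{\mathcal E}$. Moreover,
$$\omega_m\ \ge\ \|b\|_2^2\ \ge\ \frac1{8r}\sum_{i=2r+1}^{2r(m+1)}e_i^2\ \ge\ \frac1{8r}\sum_{i\le mr}e_i^2-1.$$
Apply Proposition 4.1 and take the supremum over $e$. The bound $d/m$ absorbs the $-1$. ∎

## 5 Discussion

Under a strong joint shift, the cost of the complex feature depends on its ability to form movable spikes. A class with a very slow in-distribution rate can cost nothing, while a parametric class of step functions costs nearly its full dimension.

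Our upper bounds are limits in $\nu$. The convergence cannot be uniform over $\mathcal G$: for fixed $\nu$, the lower bound uses only a finite subclass, and finite classes have no spike energy. The estimators are not computationally efficient, and we make no claim about ERM itself. It remains open whether $r^2$ can be replaced by $r$ in Theorem 1.

## A Proof of Proposition 4.1

### A.1 The Oracle Term

Let $y$ be constant, $g_\star=0$ and $\mathcal X=\{0,\dots,d\}$. For $\theta$ uniform on $\{0,1\}^d$, set $f_\theta(j)=\theta_j$ and $f_\theta(0)=0$. Give each $j\ge1$ mass $1/n$ under $P$ and $1/m$ under $Q$.

Flipping one bit changes the sample law by KL divergence $1/2$. By Pinsker's inequality, every test of that bit errs with probability at least $1/4$. Thresholding the prediction at $1/2$ is such a test, so the Bayes risk is at least $d/(16m)$.

### A.2 Moment Matching

For $1\le i\le r$ and $s\ge1$, set
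$$\lambda_i=\frac{i^2}{50r},\qquad c_i=2\binom{2r}{r+i}\Big/\binom{2r}{r}\le2,\qquad\varphi_s(\lambda)=\frac{e^{-\lambda}\lambda^{s-1}}{(s-1)!}.$$

**Lemma A.1.** $\ \sum_{s\ge1}\big|\varphi_s(0)+\sum_{i=1}^r(-1)^ic_i\varphi_s(\lambda_i)\big|\le2e^{-r}$.

*Proof.* If $p$ is a polynomial of degree less than $r$, the $2r$-th central difference of $t\mapsto p(t^2/(50r))$ vanishes. This says that $p(0)+\sum_i(-1)^ic_ip(\lambda_i)=0$. Hence only Taylor terms of degree $l\ge r$ contribute. Summed over $s$, the absolute values of the coefficients of $\lambda^l$ in $\varphi_s$ equal $2^l/l!$. Since $\lambda_i\le r/50$, the left side is at most
$$2r\sum_{l\ge r}\frac{(r/25)^l}{l!}\le2r(e/25)^r\le2re^{-2r}\le2e^{-r}.\qquad∎$$

### A.3 The Hard Instances

Let $b$ have length $k\le m$. Each $b_j$ is at most 1. Assign the indices $j$ one at a time to $d$ groups, always choosing the group with the least $\sum b_j^2$. Every group then satisfies
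$$\sum_{j\text{ in the group}}b_j^2\le\|b\|_2^2/d+1\le e^r.\tag{A.1}$$
Give each group an independent uniform bit, and write $\theta_j$ for the bit of the group containing $j$. On $\mathcal X=\{0,\dots,k\}$, let $f_\star(0)=0$ and $f_\star(j)=\theta_jb_j$. This defines at most $2^d$ functions.

Take blocks $Y_j$ from Definition 2.2, and let $\mu_j$ be uniform on $Y_j$. In this appendix, $o(1)$ refers to $N\to\infty$ and $\eta\to0$ with everything else fixed. Put $\alpha=10^{-4}$.

**Atoms.** Independently for each block $j$ and each $i\le r$, draw a $\mathrm{Poi}(\alpha c_i/\lambda_i)$ number of atoms of weight $\lambda_i$, at independent $\mu_j$-distributed locations. Atoms with odd $i$ are *planted*, and those with even $i$ are *decoys*. In one block, the expected number of atoms is at most $165\alpha r$, and their expected total weight is at most $2\alpha r$.

A block *overflows* if it has more than $r$ planted atoms. Let $S_j$ be empty in that case, and the set of planted locations otherwise. Choose $g_\star\in\mathcal G$ within $\eta$ of $(1-2\theta_j)b_j\mathbf 1_{S_j}$ on each $Y_j$.

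**Covariate laws.** Let $P=\Lambda/|\Lambda|$, where
$$\Lambda=\sum_{j=1}^k\Big[\frac{100n}{k}\,\delta_0\otimes\mu_j+\alpha\,\delta_j\otimes\mu_j+\sum_{\text{atoms }(\lambda,y)\text{ in block }j}\lambda\,\delta_{(j,y)}\Big].$$
Call the first component *bulk* and the second *diffuse*. To form $Q$, move weight $(\nu-1)\alpha$ from the bulk to the diffuse component of each block, then normalize. This is possible because $n/k\ge\nu$.

We have $Q\le\nu P$ and $Q_y=P_y$. Since $kr\le n$, Markov's inequality gives
$$\Pr(|\Lambda|>101n)\le3\alpha.\tag{A.2}$$

### A.4 No Bit Can Be Tested

Give the learner a Poisson process of covariates with intensity $\Lambda$, together with their labels. It has fewer than $n$ points with probability at most $0.011$, by Chebyshev's inequality. Otherwise, $n$ randomly chosen points form an i.i.d. sample from the model. Also reveal which points come from the same atom. Call these groups *clusters*, and treat each diffuse point as a cluster of size one. The type of a cluster is not revealed.

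We use two modifications of the label means.

- In the *ideal* experiment, bulk points have mean $0$. In block $j$, diffuse and decoy points have mean $\theta_jb_j$, and planted points have mean $(1-\theta_j)b_j$.
- The *clean* experiment is the same, except that planted points in an overflowing block have mean $\theta_jb_j$.

Unless two independently drawn locations coincide, the true means are within $\eta$ of the clean ones. The numbers of atoms and points have laws that do not depend on $N$ or $\eta$. So the true and clean experiments are $o(1)$ apart in total variation.

In the clean and ideal experiments the bulk carries no information. The blocks are independent given the bits, and block $j$ depends only on $\theta_j$.

**Clean versus ideal.** Condition on the atoms and on all covariates and their types. The KL divergence in block $j$ is then at most $b_j^2/2$ times the expected number of planted points on the event of overflow. We use the identity $\mathbb E[Z\phi(Z)]=(\mathbb EZ)\,\mathbb E\phi(Z+1)$ for each Poisson atom count $Z$. It bounds that expected number by
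$$2\alpha r\Pr\big(\mathrm{Poi}(165\alpha r)\ge r\big)\le2\alpha r(165\alpha e)^r\le2\alpha e^{-r}.$$
The divergence is thus at most $\alpha b_j^2e^{-r}$.

**Flipping a bit in the ideal experiment.** The numbers of planted and of other clusters of each size $s$ are independent Poisson variables. Their means $A_s$ and $B_s$ satisfy
$$sA_s=\alpha\sum_{i\text{ odd}}c_i\varphi_s(\lambda_i),\qquad sB_s=\alpha\varphi_s(0)+\alpha\sum_{i\text{ even}}c_i\varphi_s(\lambda_i).$$
Cluster locations are i.i.d. from $\mu_j$, regardless of type. The label vectors of clusters of size $s$ form a Poisson process with intensity
$$A_s\,\mathcal N((1-\theta_j)b_j,1)^{\otimes s}+B_s\,\mathcal N(\theta_jb_j,1)^{\otimes s}.$$
Remove weight $\min(A_s,B_s)$ from both terms. The removed process has a law that does not depend on $\theta_j$. The remaining process has $|A_s-B_s|$ clusters on average, and flipping $\theta_j$ shifts each of their label means by $b_j$. By data processing and Lemma A.1, the KL divergence in block $j$ is at most
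$$\frac{b_j^2}{2}\sum_ss|A_s-B_s|\le\alpha b_j^2e^{-r}.$$

Now fix a group. Pass from clean to ideal on its blocks, flip its bit, and pass back. By (A.1), each of the three steps has divergence at most $\alpha$. The two clean laws are therefore within $3\sqrt{\alpha/2}<0.03$ in total variation. It follows that every randomized test of this bit from the original sample errs with probability at least $0.47-o(1)$.

### A.5 From Testing to Risk

Given $\hat h$, draw a fresh $y\sim\mu_j$ and guess $\theta_j=\mathbf 1\{\hat h(j,y)>b_j/2\}$. For large $N$ and small $\eta$, (A.2) shows that with probability at least $1/3$ the guess is wrong, $y\notin S_j$, and $|\Lambda|\le101n$.

On this event the prediction error at $(j,y)$ is at least $b_j/2-\eta$, and the $j$-th diffuse component has $Q$-mass at least $\alpha/(101m)$. Hence the Bayes risk is at least
$$\frac{\alpha}{303m}\sum_j(b_j/2-\eta)^2.$$
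Letting $\eta\to0$ completes the proof. ∎

## B Proofs of the Upper Bounds

Here $o(1)$ refers to $\nu\to\infty$ with $m,d,\nu_y,\mathcal G$ fixed. It is uniform over $\mathcal F$ and over instances.

### B.1 Common Steps

For each $f\in\mathcal F$, let $\hat g_f\in\mathcal G$ minimize $\sum_i(z_i-f(x_i)-g(y_i))^2$ on the first $n_1=\lfloor n/4\rfloor$ samples, up to an additive 1. Write
$$h_f=f+\hat g_f,\qquad\Delta_f=h_f-h_{f_\star},\qquad u=g_\star-\hat g_{f_\star}.$$
Then $|\Delta_f|\le4$, $|u|\le2$, and
$$(z-h_f)^2-(z-h_{f_\star})^2=\Delta_f^2-2\Delta_f(u+\xi).\tag{B.1}$$

Let $\|\cdot\|_{\rm emp}$ be the empirical $L_2$ norm on these samples. The basic inequality for least squares gives $\mathbb E\|u\|_{\rm emp}^2\le2\mathscr G_{n_1}+1/n_1$. Symmetrization and contraction give $\mathbb E\sup_{w\in\mathcal G-\mathcal G}\big|\|w\|_P^2-\|w\|_{\rm emp}^2\big|\lesssim\mathscr G_{n_1}$. So there is a sequence $\eta_n\to0$, depending only on $\mathcal G$, such that with probability $1-o(1)$,
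$$\|u\|_{\rm emp}\le\eta_n,\qquad\|w\|_P\le\|w\|_{\rm emp}+\eta_n\quad\text{for all }w\in\mathcal G-\mathcal G.\tag{B.2}$$
We will output $h_{\hat f}$ for some $\hat f$. Since $\mathcal R_{\rm test}(h_f)\le2\mathbb E_Q\Delta_f^2+2\nu_y\|u\|_P^2$, it suffices to bound $\mathbb E_Q\Delta_{\hat f}^2$.

**Lemma B.1 (Selection).** *Suppose $L(f,f')=-L(f',f)$, and let $\hat f$ minimize $\max_{f'}L(f,f')$. For any $V:\mathcal F\to[0,\infty)$,*
$$V(\hat f)\le2\max_f\{V(f)-L(f,f_\star)\}.$$

*Proof.* Call the maximum $B$. Then $L(\hat f,f_\star)\le\max_fL(f_\star,f)\le B$, and $V(\hat f)\le B+L(\hat f,f_\star)$. ∎

We also use the standard maximal inequality: for $t>0$,
$$\mathbb Ee^{tW_f}\le1\text{ for all }f\in\mathcal F\quad\Longrightarrow\quad\mathbb E\max_fW_f\le d/t.\tag{B.3}$$

### B.2 Proof of Proposition 4.2

Set $\kappa=\tau_m(\mathcal G-\mathcal G)+1$.

**Lemma B.2 (Rigidity).** *As $\eta\to0$,*
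$$\pi(\eta):=\sup_{\mu,\ g_0\in\mathcal G}\ \Pr_{y_1,\dots,y_m\overset{\rm iid}\sim\mu}\Big(\exists g\in\mathcal G:\ \|g-g_0\|_\mu\le\eta,\ \sum_{j\le m}(g-g_0)(y_j)^2>\kappa\Big)\longrightarrow0.$$

*Proof.* Otherwise, by monotonicity, $\pi(\eta)>\pi_0>0$ for every $\eta$. Fix $N$ and $\delta>0$, and cover $[-2,2]^m$ by $H$ cubes of radius $\delta$ with centres in $[-2,2]^m$.

For each $\eta$, the pigeonhole principle gives $\mu$, $g_0$, a centre $b$ and a set $E\subset\mathcal Y^m$ with $\mu^m(E)\ge\pi_0/H$ and the following properties. First, $\|b\|_2\ge\sqrt\kappa-\delta\sqrt m$. Second, each $\mathbf y\in E$ has a witness $u_{\mathbf y}\in\mathcal G-g_0$ with $\|u_{\mathbf y}\|_\mu\le\eta$ and $|u_{\mathbf y}(y_j)-b_j|\le\delta$ for all $j$.

Draw an i.i.d. array $y_{j,l}\sim\mu$, for $j\le m$ and $0\le l\le N$. Each $a\in\{0,\dots,N\}^m$ selects a transversal $(y_{j,a_j})_j$. By Jensen's inequality, requiring an event to hold for $N+1$ independent copies of one coordinate leaves a probability of at least the $(N+1)$-th power of the original. Applying this to each row in turn gives
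$$\Pr(\text{all transversals lie in }E)\ge(\pi_0/H)^{(N+1)^m}.$$

Let $u_a$ be the witness of transversal $a$, or zero if that transversal is outside $E$. It is independent of the entries off the transversal. By Markov's inequality, the probability that $|u_a(y_{j,l})|>\delta$ for some $a$, $j$ and $l\ne a_j$ is at most $(N+1)^mmN\eta^2/\delta^2$. For small $\eta$ this is below the previous bound. So some array satisfies
$$|u_a(y_{j,l})-b_j\mathbf 1\{l=a_j\}|\le\delta\qquad\text{for all }a,j,l.\tag{B.4}$$

Let $N\to\infty$ and $\delta\to0$, and pass to a convergent subsequence of the vectors $b$. The limit has $\|b\|_2^2\ge\kappa$ and admits an array (B.4) for every $N$ and $\delta$. Discard the rows with $b_j=0$. Once $2\delta<\min_j|b_j|$, the remaining entries are distinct points, since some $u_a$ separates any two positions.

Use columns $1,\dots,N$ as the blocks. For any $a,a'$, the difference $u_a-u_{a'}$ lies in $\mathcal G-\mathcal G$. In row $j$, the choices $(a_j,a_j')=(l,0)$, $(0,l)$ and $(0,0)$ give, up to $2\delta$, a spike $b_j$ at $l$, a spike $-b_j$ at $l$, and no spike. Thus $(|b_j|)_j$ is a 1-fold pattern of $\mathcal G-\mathcal G$ with energy at least $\kappa$, a contradiction. ∎

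**The estimator.** Call a subset $A$ of the last $\lceil n/2\rceil$ samples *rigid* if
$$\sum_{i\in A}(g-\hat g_f)(y_i)^2\le\kappa\qquad\text{whenever }f\in\mathcal F,\ g\in\mathcal G,\ \|g-\hat g_f\|_{\rm emp}\le\eta_n.$$
The empty set is rigid. For each unordered pair $\{f,f'\}$, choose a rigid set maximizing $\sum_{i\in A}(h_f-h_{f'})(x_i,y_i)^2$. This choice does not use the labels of these samples. Let $L(f,f')$ be the sum of $(z-h_f)^2-(z-h_{f'})^2$ over the chosen set, and select $\hat f$ by Lemma B.1.

**Error on rigid sets.** Let $D(f)$ be the maximal sum for the pair $\{f,f_\star\}$. On (B.2), the sum of $u^2$ over any rigid set is at most $\kappa$. So (B.1) gives
$$L(f,f_\star)\ge D(f)-2\sqrt{D(f)}\,(\sqrt\kappa+|Z_f|)\ge\tfrac12D(f)-4\kappa-4Z_f^2,$$
where $Z_f$ is conditionally standard normal, or zero if $D(f)=0$. Lemma B.1 yields
$$D(\hat f)\le16\big(\kappa+\max_fZ_f^2\big),\qquad\mathbb E\max_fZ_f^2\lesssim d.\tag{B.5}$$

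**A rigid set of test points.** Write $P=\nu^{-1}Q+(1-\nu^{-1})P'$. With probability at least $1-e^{-m/16}$, at least $m_0=\lceil m/4\rceil$ of the last $\lceil n/2\rceil$ samples come from the component $Q$. Condition on this, and let $A_\star$ index the first $m_0$ of them. These points are i.i.d. from $Q$ and independent of the first stage.

On (B.2), every difference in the definition of rigidity has $L_2(Q_y)$ norm at most $2\sqrt{\nu_y}\,\eta_n$. By Lemma B.2, $A_\star$ fails to be rigid with probability at most $2^d\pi(2\sqrt{\nu_y}\,\eta_n)=o(1)$. When it is rigid, $\sum_{A_\star}\Delta_{\hat f}^2\le D(\hat f)$.

Finally, $\Delta_f^2\le16$ implies $\mathbb E_Qe^{-\Delta_f^2/16}\le e^{-\mathbb E_Q\Delta_f^2/32}$. So (B.3) gives
$$\mathbb E\max_f\Big\{\frac{m_0}2\mathbb E_Q\Delta_f^2-\sum_{A_\star}\Delta_f^2\Big\}\le16d.$$
This maximum is nonnegative, as $f=f_\star$ shows, so the bound survives restriction to the events above. Combining it with (B.5),
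$$\mathbb E\,\mathbb E_Q\Delta_{\hat f}^2\lesssim\frac{\kappa+d}m+e^{-m/16}+o(1)\lesssim\frac{\kappa+d}m+o(1).\qquad∎$$

### B.3 Proof of Proposition 4.3

We will divide the line into cells. The following weights count cells of small intensity in full, up to a constant, but give no cell an expected weight above $3/r$.

**Lemma B.3 (Weights).** *For odd $r$ there are reals $a_0=0,a_1,a_2,\dots$ with $|a_j|\le A:=20^r$ such that $\psi(\lambda)=\mathbb E\,a_{\mathrm{Poi}(\lambda)}$ satisfies*
$$\frac{1-e^{-\lambda}}r\le\psi(\lambda)\le\frac3r\quad(\lambda\ge0),\qquad\psi(\lambda)\ge\frac\lambda7\quad(0\le\lambda\le1/r).$$

*Proof.* Let $T_r$ be the Chebyshev polynomial of the first kind. It is odd, so we can write
$$\frac2r\,T_r\big(\sqrt{\lambda/(2r)}\big)^2=\sum_{j=1}^rp_j\lambda^j.$$
For $j\ge1$ set $a_j=j!\,p_j+1/r$, with $p_j=0$ when $j>r$. The absolute values of the coefficients of $T_r$ sum to at most $3^r$, and $j!\le r^j$ for $j\le r$. Hence $|a_j|\le2\cdot9^r+1\le A$. Writing $\lambda=2rt^2$ with $t\ge0$, we have
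$$\psi(\lambda)=\frac2re^{-\lambda}T_r(t)^2+\frac{1-e^{-\lambda}}r.$$
For $t\le1$, $|T_r(t)|\le1$. For $t>1$, $e^{-\lambda}T_r(t)^2\le(4t^2e^{-2t^2})^r\le1$. This proves the first pair of bounds.

If $\lambda\le1/r$, then $t\le1/r$ and $|T_r(t)|=\sin(r\arcsin t)\ge2rt/\pi$. So $\psi(\lambda)\ge4\lambda/(e\pi^2)\ge\lambda/7$. ∎

**Cells.** Put $K=mr$ and $\rho=(6v_K+3)/K$. Under both $P$ and $Q$, attach an independent uniform variable to $y$ and use it to break ties in the order. Take $N$ fresh samples as grid points. They cut the line into $N+1$ cells, whose $P$-masses are distributed as uniform spacings. Consider the event
$$\max_cQ(c)\le\frac{\rho}{mr^2},\qquad\max_{\text{grid points }y}u(y)^2\le\frac1K.\tag{B.6}$$
It fails with probability at most $(N+1)\exp(-N\rho/(\nu_ymr^2))+NK\,\mathbb E\|u\|_P^2$. This is $o(1)$ if $N\to\infty$ slowly enough. We condition on the first stage and the grid, and assume (B.6).

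Let $u_c=\sup_c|u|$. Comparing a point of each cell with an adjacent grid point shows that any $K$ or fewer cells satisfy $\sum u_c^2\le3(1+2v_K)=K\rho$. Outside the $K$ largest values, we therefore have $u_c^2\le\rho$. So for any numbers $\psi_c\in[0,3/r]$,
$$\sum_c\psi_cu_c^2\le3m\rho+\rho\sum_c\psi_c.\tag{B.7}$$

**The estimator.** Use $\mathrm{Poi}(n/4)$ further samples. They are available with probability $1-o(1)$; otherwise output any $h_f$. For a pair $f,f'$, keep only the samples where $(h_f-h_{f'})^2\ge16\rho$, and let $n_c$ be the number kept in cell $c$. Define
$$L(f,f')=\sum_{c:\ n_c\ge1}\frac{a_{n_c}}{n_c}\sum_{i\text{ kept in }c}\big[(z_i-h_f(x_i,y_i))^2-(z_i-h_{f'}(x_i,y_i))^2\big].$$
This is antisymmetric. Select $\hat f$ by Lemma B.1.

**An exponential moment.** Fix $f$, take $f'=f_\star$, and abbreviate $\Delta=\Delta_f$. Let $D_c$ be the set of $(x,y)$ with $y\in c$ and $\Delta^2\ge16\rho$. Omitting cells with $P(D_c)=0$, put
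$$\lambda_c=\tfrac n4P(D_c),\qquad\psi_c=\psi(\lambda_c),\qquad s_c=\mathbb E_P[\Delta^2\mid D_c]\ge16\rho,\qquad V(f)=\sum_c\psi_cs_c.$$
By Poisson sampling, the contributions $X_c$ of the cells to $L(f,f_\star)$ are independent.

Set $t=1/(1032\,rA^2)$. When $n_c\ge1$, let $S$ and $Y$ be the averages of $\Delta^2$ and of $\Delta^2-2\Delta u$ over the kept samples in $c$. Then $S\le16$ and $|Y|\le8\sqrt S$. Integrating the noise in (B.1) gives $\mathbb E_\xi e^{-tX_c}=e^U$, where
$$U=-ta_{n_c}Y+2t^2a_{n_c}^2S/n_c,\qquad|U|\le16tA\sqrt S\le1.$$
Hence $e^U\le1+U+U^2\le1-ta_{n_c}Y+258\,t^2A^2S$.

Given $n_c\ge1$, the kept samples are i.i.d. from $P(\cdot\mid D_c)$. Thus $\mathbb E[S\mid n_c]=s_c$, and $\mathbb E[Y\mid n_c]$ is a constant that is at least $s_c/2-2u_c^2$. The weights $a_j$ may be negative, but their mean $\psi_c$ is not. Using $1-e^{-\lambda_c}\le r\psi_c$, we obtain
$$\mathbb Ee^{-tX_c}\le1-t\psi_c\big(s_c/2-2u_c^2\big)+258\,t^2A^2r\psi_cs_c\le\exp\big(-t\psi_c(s_c/4-2u_c^2)\big).$$
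Multiplying over cells and using (B.7) together with $s_c\ge16\rho$ gives
$$\mathbb E\exp\Big(t\big[V(f)/8-6m\rho-L(f,f_\star)\big]\Big)\le1.$$
By (B.3) and Lemma B.1,
$$\mathbb EV(\hat f)\le16(6m\rho+d/t).\tag{B.8}$$

**Passing to the test law.** If $\lambda_c\le1/r$, then
$$\psi_cs_c\ge\frac n{28}\mathbb E_P[\Delta^2\mathbf 1_{D_c}]\ge\frac m{28}\mathbb E_Q[\Delta^2\mathbf 1_{D_c}].$$
If $\lambda_c>1/r$, then $\psi_c\ge1/(2r^2)$, and (B.6) gives
$$\psi_cs_c\ge\frac{8\rho}{r^2}\ge8mQ(c)\ge\frac m2\mathbb E_Q[\Delta^2\mathbf 1_{D_c}].$$
Summing over cells, $V(f)\ge\frac m{28}(\mathbb E_Q\Delta_f^2-16\rho)$ for every $f$. With (B.8) and $rA^2\le800^r$, this yields
$$\mathbb E\,\mathbb E_Q\Delta_{\hat f}^2\lesssim\rho+\frac{800^rd}m+o(1).$$
Substituting the value of $\rho$ proves the proposition. ∎

## C Proofs for the Examples

**Proof of Lemma 3.1.** (a) Moving the first spike of a pattern gives, for every $N$, a family of $N$ functions at mutual distance at least $b_1/2$. This contradicts total boundedness.

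(b) Given a pattern $b$ of $\operatorname{conv}\mathcal G$, pick one point $y_j$ in each block. For uniform random signs $s_j$,
$$\|b\|_2^2-\eta\|b\|_1\le\mathbb E\sup_{g\in\mathcal G}\sum_js_jb_jg(y_j)\lesssim\|b\|_2\,J.$$
The first step uses that a linear functional has the same supremum over $\mathcal G$ and its convex hull. The second is Dudley's bound for the measure proportional to $\sum_jb_j^2\delta_{y_j}$. Now let $\eta\to0$. ∎

**Proof of Proposition 3.2.** Let $\mathcal Y$ be the disjoint union of the planes $\mathbb F_p^2$ over primes $p>k$. Let $\mathcal G$ be the convex hull of the functions $\pm\mathbf 1_S$, where $S$ is the graph of a polynomial of degree less than $k$ over some $\mathbb F_p$. Any $k$ points of a graph determine it, so the graphs have VC dimension at most $k$. Hence $\mathcal G$ is learnable, and Lemma 3.1(b) gives $\tau_m\lesssim k$.

Let $\mu$ be uniform on $\mathbb F_p^2$, let $S$ be a uniformly random graph, and let $\mu_S$ be uniform on $S$. For a uniform bit $\theta$ and $q=k/(20n)$, take
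$$f_\star(x)=\theta x,\qquad g_\star=(1-2\theta)\mathbf 1_S,\qquad P=(1-2q)\,\delta_0\otimes\mu+q\,\delta_1\otimes\mu+q\,\delta_1\otimes\mu_S.$$
Form $Q$ by moving mass $(\nu-1)q$ from the first component to the second. Then $Q\le\nu P$ and $Q_y=P_y$.

With probability at least $0.95$, at most $k$ samples come from the third component. As $p\to\infty$, with probability tending to one, their first coordinates are distinct and all other samples miss $S$. By interpolation, the values of the random polynomial at up to $k$ distinct arguments are independent and uniform.

So for both values of $\theta$, the sample law is within $0.05+o(1)$ in total variation of a single product law. Under that law, $y\sim\mu$ is independent of $(x,z)$, and $z$ is $\mathcal N(0,1)$ given $x=0$ and $\frac12\mathcal N(0,1)+\frac12\mathcal N(1,1)$ given $x=1$. Every test of $\theta$ therefore errs with probability at least $0.45-o(1)$. The second component has test mass $k/(20m)$, so the argument of Appendix A.5 gives $\mathfrak M_\nu\gtrsim k/m$. ∎
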